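# THE PRICE OF MONOTONE PARAMETER TRANSIENTS IN STATE FEEDBACK ADAPTIVE CONTROL: SHARP DISTURBANCE EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model reference adaptive control of single-input linear plants of order $n\ge2$ with measured state, under the matching conditions. The unknown parameters lie in a known compact set, the initial state and the reference are bounded, and the input disturbance has a small known bound $\varepsilon$. The control is the certainty equivalence feedback plus a probing signal fixed in advance. If the parameter errors are required to be elementwise monotone, then the least worst-case peak of the tracking error is of order $\varepsilon^{1/n}$, for every stable controllable reference model. If instead their maximum norm may exceed its initial value by a factor $\kappa\in[1,2)$, then the best exponent attainable for all such models is exactly $1/(n+1-N)$, where $N=\min\{n,\lfloor 2/(2-\kappa)\rfloor\}$. An error of order $\varepsilon$ is therefore attainable for all of them if and only if $\kappa\ge2-2/n$.

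## 1. Introduction

The state feedback adaptive control problem is posed for a plant and a reference model

$$\dot x=Ax+B(u+d),\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\qquad x(0)=x_{ref}(0)=x_0. \tag{1.1}$$

Here $x\in\mathbb R^n$, $n\ge2$, is measured, and the control $u$, disturbance $d$ and reference $r$ are scalar. Throughout, $A_{ref}$ is Hurwitz and $(A_{ref},B_{ref})$ is controllable. The matching conditions $A+Bk_x^T=A_{ref}$, $Bk_r=B_{ref}$ express the plant through an unknown vector $\theta=(k_x,k_r)\in\mathbb R^{n+1}$. The control is

$$u=\hat\theta^T\omega+p(t),\qquad \omega=(x,r),\qquad \hat\theta(0)=\theta^0, \tag{1.2}$$

where $p$ is an optional probing signal. The errors $e_{ref}=x-x_{ref}$ and $\tilde\theta=\hat\theta-\theta$ satisfy

$$\dot e_{ref}=A_{ref}e_{ref}+k_r^{-1}B_{ref}\,(\tilde\theta^T\omega+p+d). \tag{1.3}$$

For $p=d=0$, Glushchenko, Lastochkin and Petrov [1] proposed an adaptive law based on dynamic regressor extension and mixing [2]. It does not use the sign of $k_r$, converges exponentially under finite excitation, and is *elementwise monotone*:

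$$|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|\quad\text{for all } i \text{ and } t_a\ge t_b. \tag{1.4}$$

Robustness to disturbances was left there for further research. The later paper [3] weakens the excitation condition, but it adds nonlinear damping to the control, and its monotonicity refers to parameters indistinguishable from the true ones.

Lower bounds for adaptive control are known in other settings. Ho [4] found the exact minimax peak for a scalar discrete-time plant, and bounds exponential in the dimension were proved in [5, 6]. These results place no restriction on the parameter transients, so they do not show what (1.4) costs.

This paper determines that cost for the structure (1.2), bounded data, and $|d|\le\varepsilon$ with $\varepsilon\to0$.

1) Under (1.4), the optimal peak of $e_{ref}$ is of order $\varepsilon^{1/n}$. The lower bound survives if (1.4) is required only approximately.

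2) If the parameter error may overshoot by a factor $\kappa$, the best exponent attainable for all reference models is an explicit step function of $\kappa$. Its jumps are at $4/3,\,3/2,\,8/5,\dots,2-2/n$.

3) Under (1.4), or for fixed $\kappa<2$, the exponent is $O(1/n)$ for every reference model and every fixed bounded reference, including persistently exciting ones.

The upper bounds use set-membership estimation [7] and the selection of consistent models [4, 8]. The numbers $2-2/N$ come from Bohnenblust's bound for projections onto hyperplanes [9] and Grünbaum's expansion constants [10]. An adversary that cancels weak probing by means of the disturbance appears in [4]. Here the probing may be much larger than the disturbance, and it is cancelled approximately by the reference.

Section 2 states the theorems and gives the adaptive laws. Section 3 contains examples, one of them with explicit dependence on $n$. The proofs are in the Appendix.

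The symbol $\|\cdot\|$ denotes the maximum norm, $\mathbf e_i$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)^T$.

**Assumption 1.** *The admissible data are $\theta\in\Theta$, $\|x_0\|\le1$, and measurable signals with $|r|\le1$, $|d|\le\varepsilon$. The set $\Theta\subset\{k_r\ne0\}$ is compact and contains $\theta^0$ in its interior.*

The set $\Theta$ may contain unstable plants and both signs of $k_r$.

**Definition 1.** *An adaptive law consists of a locally bounded measurable signal $p$, fixed at $t=0$, and a deterministic rule that computes $\hat\theta(t)$ from $x$ and $r$ on $[0,t]$. Both may depend on the reference model, $\Theta$, $\varepsilon$ and $x_0$. For admissible data, the closed loop must have a unique solution on every interval $[0,t]$.*

No limit is placed on the memory, gain or speed of a law.

## 2. Main result

A law is evaluated by the quantities

$$E=\sup\|e_{ref}(t)\|,\qquad S_{mon}=\sup\max_i\big(|\tilde\theta_i(t)|-|\tilde\theta_i(0)|\big)_+,\qquad S_\kappa=\sup\big(\|\tilde\theta(t)\|-\kappa\|\tilde\theta(0)\|\big)_+ . \tag{2.1}$$

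The suprema are over $t\ge0$ and all admissible data. Property (1.4) implies $S_{mon}=0$.

The three theorems hold for $0<\varepsilon\le\varepsilon_0$. The positive constants $c,C,\varepsilon_0$ depend only on the reference model, $\Theta$, $\theta^0$ and $\kappa$.

**Theorem 1.** *Under Assumption 1, for every reference model:*

1) *every adaptive law satisfies $E+S_{mon}\ge c\,\varepsilon^{1/n}$;*

2) *there is a law that satisfies (1.4) for all admissible data and has $E\le C\varepsilon^{1/n}$.*

**Theorem 2.** *Let Assumption 1 hold, let $1\le\kappa<2$, and put*

$$N=\min\Big\{n,\Big\lfloor\frac2{2-\kappa}\Big\rfloor\Big\},\qquad \nu=\frac1{n+1-N}.$$

1) *If $N<n$, then for the reference model (2.2.2) below every law satisfies $E+S_\kappa\ge c\,\varepsilon^{\nu}$. If $N=n$, this holds for every reference model.*

2) *For every reference model there is a law with $S_\kappa=0$ and $E\le C\varepsilon^{\nu}$.*

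These lower bounds use an unfavourable reference. The next theorem shows that a favourable one does not remove the obstruction when $n$ is large.

**Theorem 3.** *Let Assumption 1 hold. Fix any reference model and any admissible $r$, known to the law in advance, and take the suprema (2.1) over the remaining data. Then every law satisfies:*

1) $E+S_{mon}\ge c\,\varepsilon^{1/(n-1)}$;

2) $E+S_\kappa\ge c\,\varepsilon^{1/j}$, *if $1\le\kappa<2$ and $j=\lfloor(2-\kappa)n/12\rfloor\ge1$.*

**Remark 1.** The lower bounds apply to every well-posed modification of the state feedback law of [1] that retains (1.2). No such modification can keep both the tracking error and the violation of (1.4) of order $\varepsilon$. Controllers with additional feedback terms, such as the damping in [3], are outside (1.2).

### 2.1. Elementwise monotone case

Define $v$ by $\dot x=A_{ref}x+B_{ref}v$ and put $\varphi=(x,v)$. The plant equation becomes the regression

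$$u+d=\theta^T\varphi. \tag{2.1.1}$$

With $D=\max_{\vartheta\in\Theta}\|\vartheta-\theta^0\|$, the membership set is

$$\mathcal M(t)=\{\vartheta:\ \|\vartheta-\theta^0\|\le D,\ \ |u-\vartheta^T\varphi|\le\varepsilon\ \text{ a.e. on }[0,t]\}.$$

It is convex and compact, and it contains $\theta$. The last inequality can equivalently be imposed on averages over all subintervals, so $x$ need not be differentiated.

The probing signal is a single pulse:

$$p(t)=a\ \text{ for } \tau\le t<2\tau,\qquad p(t)=0\ \text{ otherwise}. \tag{2.1.2}$$

The estimate is updated at the positive multiples of a step $h\le\varepsilon$, where $\tau/h$ is an integer, and is held constant between updates. The update is

$$\hat\theta_i(t)=\text{the point of }\Big[\min_{\vartheta\in\mathcal M(t)}\vartheta_i,\ \max_{\vartheta\in\mathcal M(t)}\vartheta_i\Big]\text{ nearest to }\hat\theta_i(t-h). \tag{2.1.3}$$

This interval contains $\theta_i$, so (1.4) holds exactly despite the disturbance.

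### 2.2. Bounded overshoot case

For $2\le N\le n$ put

$$\mathcal Q(t)=\{q:\ \|q-\vartheta\|\le(2-2/N)\|\theta^0-\vartheta\|\ \text{ for all }\vartheta\in\mathcal M(t)\}.$$

This set is a box containing $\theta^0$. Replace (2.1.3) by

$$\hat\theta(t)=\text{a point of }\mathcal Q(t)\text{ at the least Euclidean distance from }\mathcal M(t), \tag{2.2.1}$$

with ties broken lexicographically. Then $S_\kappa=0$ for every $\kappa\ge2-2/N$.

The box need not meet $\mathcal M(t)$. It comes close to it once all but $N-1$ parameter directions have been identified.

**Proposition 1.** *If $\mathcal M(t)$ lies within distance $\rho$ of an affine subspace of dimension $N-1$, then $\operatorname{dist}(\mathcal Q(t),\mathcal M(t))\le C\rho$, where $C$ depends only on $n$.*

**Proposition 2.** *Let Assumption 1 hold. Use (2.1.3) if $N=1$ and (2.2.1) if $2\le N\le n$, with $\tau=\varepsilon^{1/(n+1-N)}$. There is an amplitude $a$, independent of $\varepsilon$, such that $E\le C\tau$ for all sufficiently small $\varepsilon$.*

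Proposition 2 gives the second parts of Theorems 1 and 2. It needs no excitation assumption and no knowledge of the sign of $k_r$.

For $N<n$, the extremal reference model in Theorem 2 is a chain of first-order lags:

$$\dot x_{ref,i}=-a_i\,x_{ref,i}+x_{ref,i+1}\quad(1\le i\le n),\qquad x_{ref,n+1}:=r, \tag{2.2.2}$$

where $a_{N+1}=1$ and all other $a_i=2$.

**Remark 2.** Both laws store the measured trajectory and change $\hat\theta$ by jumps. They establish that the exponents are attainable. No claim is made about controller order.

## 3. Examples

### 3.1. Plants of low order

The experiments of [1] have $n=2$. For this order the optimal peak under (1.4) is of order $\sqrt\varepsilon$. If one requires only $\|\tilde\theta(t)\|\le\|\tilde\theta(0)\|$, it is of order $\varepsilon$.

For $n=5$, the best exponents attainable for all reference models are as follows.

| Requirement | (1.4) | $1\le\kappa<\frac43$ | $\frac43\le\kappa<\frac32$ | $\frac32\le\kappa<\frac85$ | $\kappa\ge\frac85$ |
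|---|---|---|---|---|---|
| Exponent | $1/5$ | $1/4$ | $1/3$ | $1/2$ | $1$ |

### 3.2. A plant of high order

The constants in Section 2 depend on $n$. In the next example they are explicit, and $\varepsilon>0$ is arbitrary. Let

$$A_{ref}=-\operatorname{diag}(2+\cos\alpha_i),\qquad \alpha_i=\frac{(2i-1)\pi}{2n},\qquad B=B_{ref}=x_0=\mathbf 1,\qquad r=0.$$

Only $k_x$ is unknown, and $\hat k_x(0)=0$. Fix $1\le\kappa<2$ and put $\mu=10/(2-\kappa)$. In place of Assumption 1, the admissible data are $\|k_x\|\le2\mu/n$ and $|d|\le\varepsilon$. The induced norm of $A$ is then at most $3+2\mu$ for every $n$.

**Proposition 3.** *In this example let $j=\lfloor(2-\kappa)n/24\rfloor\ge1$.*

1) *Every law with $|p|\le1$ and $S_\kappa=0$ gives $\sup_t\|x(t)\|>2^j\varepsilon/(2\mu)$ on the plant $k_x=-(\mu/n)\mathbf 1$ with $d=0$.*

2) *There is a law with $p=0$, $S_2=0$ and $E\le4\varepsilon$.*

Thus any fixed overshoot factor below two forces a peak exponential in $n$, whereas the factor two permits an error independent of $n$ on the same plants.

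## 4. Conclusion

For the control structure (1.2) and the data of Assumption 1, the elementwise monotonicity obtained in [1] can be preserved exactly under small disturbances. Its price is that a tracking accuracy $\delta$ requires a disturbance bound of order $\delta^n$. On the worst reference models, each of the overshoot thresholds $1,\,4/3,\,3/2,\dots,2-2/n$ lowers this power by one. The corresponding exponents for output feedback remain open.

## Appendix

Constants $c,C$, including those implicit in $O(\cdot)$, may change from line to line. A vector $z\in\mathbb R^n$ added to $\theta$ stands for $(z,0)$. Put $\mathcal K_l=\operatorname{span}\{A_{ref}^iB_{ref}:0\le i<l\}$, with $\mathcal K_0=\{0\}$.

Let $\chi$ be the characteristic polynomial of $A_{ref}$. By controllability, there is an invertible matrix $T$ such that $\dot x=A_{ref}x+B_{ref}v$ is equivalent to

$$x=T\,(y,\dot y,\dots,y^{(n-1)})^T,\qquad \chi(d/dt)\,y=v. \tag{A1}$$

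If $z\perp\mathcal K_{j-1}$, then $z^Tx$ involves only $y,\dots,y^{(n-j)}$.

**Proof of Proposition 1.** Move the origin to $\theta^0$ and put $\beta=1-2/N\ge0$. We first prove the required form of the Bohnenblust–Grünbaum bound: for any $\vartheta_1,\dots,\vartheta_N$, some convex combination $q$ of them satisfies

$$\|q-\vartheta_i\|\le(1+\beta)\|\vartheta_i\|,\qquad i=1,\dots,N. \tag{A2}$$

Let $b_i=\|\vartheta_i\|$. If some $b_i=0$, take $q=0$. Otherwise choose $s>0$ so that the weights $w_i=\frac12(s/b_i-\beta)_+$ sum to one.

Suppose $m$ weights are positive, and let $\sum'$ run over them. Then $\sum's/b_i=2+\beta m$, and the Cauchy–Schwarz inequality gives $\sum'b_i\ge m^2s/(2+\beta m)$. Since $m\le N$,

$$\sum w_ib_i=\tfrac12\Big(ms-\beta{\sum}'b_i\Big)\le\frac{ms}{2+\beta m}\le s.$$

For $q=\sum w_i\vartheta_i$ we obtain

$$\|q-\vartheta_i\|\le\sum_{l\ne i}w_l(b_l+b_i)\le s+(1-2w_i)b_i\le(1+\beta)b_i,$$

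which is (A2).

Let $\mathcal M'$ be the orthogonal projection of $\mathcal M(t)$ onto the given affine subspace. By (A2) and Helly's theorem in dimension $N-1$, some $q'\in\mathcal M'$ satisfies $\|q'-\vartheta'\|\le(1+\beta)\|\vartheta'\|$ for all $\vartheta'\in\mathcal M'$. A preimage $q\in\mathcal M(t)$ of $q'$ then satisfies

$$\|q-\vartheta\|\le(1+\beta)\|\vartheta\|+C\rho\quad\text{for all }\vartheta\in\mathcal M(t).$$

The $i$th side of $\mathcal Q(t)$ is a nonempty intersection of intervals, each within $C\rho$ of $q_i$. This intersection is therefore also within $C\rho$ of $q_i$. ∎

**Proof of Proposition 2.** Put $j=n-N$, so that $\varepsilon\tau^{-j}=\tau$. Both laws give $\|\tilde\theta\|\le2D$. Work on the maximal initial interval on which $\|e_{ref}\|<1$. On it, $\|x\|\le C_0$ and $|k_ry^{(n)}-p|\le C_0$, with $C_0$ independent of $a$.

Let $t\ge2\tau$ be an update time and let $z\in\mathcal M(t)-\theta$. By (2.1.1) and (A1),

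$$z^T\varphi=\sum_{i=0}^n\zeta_iy^{(i)},\qquad |z^T\varphi|\le2\varepsilon\ \text{ a.e. on }[0,t]. \tag{A3}$$

Here $z\mapsto\zeta$ is a fixed linear isomorphism, and $\zeta_n=z_{n+1}$.

*Step 1: information from the pulse.* On $[0,2]$ put $W(s)=y^{(n)}(\tau s)$. Let $g$ be the indicator of $[1,2]$ and let $J$ denote integration from zero. Then $W=(a/k_r)(g+\Delta)$ with $|\Delta|\le C_0/a$. Modulo polynomials of degree less than $n$,

$$z^T\varphi(\tau s)=\sum_{i=0}^n\zeta_i\tau^{n-i}J^{n-i}W(s).$$

The functions $g,Jg,\dots,J^ng$ vanish on $[0,1)$ and are linearly independent on $[1,2]$. Hence they are linearly independent modulo these polynomials. In the corresponding quotient of $L_\infty[0,2]$, the norm of $\sum_lc_lJ^l(g+\Delta)$ is therefore at least $(c-C/a)\max_l|c_l|$, with $c,C$ independent of $a$. Fix $a\ge2C/c$. Then $y^{(n)}$ is bounded, and (A3) gives

$$|\zeta_i|\le C\varepsilon\tau^{-(n-i)},\qquad 0\le i\le n. \tag{A4}$$

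*Step 2: information from the current state.* For $i<n$ and $s\in[-\tau,0]$,

$$y^{(i)}(t+s)=\sum_{l=0}^{n-1-i}y^{(i+l)}(t)\frac{s^l}{l!}+O(\tau^{n-i}).$$

Substitute this into (A3). By (A4), the remainders and the term $\zeta_ny^{(n)}$ are $O(\varepsilon)$. What remains is a polynomial in $s$ of degree less than $n$ that is $O(\varepsilon)$ on $[-\tau,0]$. Its coefficients therefore satisfy

$$\Big|\sum_{i=0}^{n-1-l}\zeta_iy^{(i+l)}(t)\Big|\le C\varepsilon\tau^{-l},\qquad 0\le l<n. \tag{A5}$$

Taking $i=n$ in (A4) and $l=0$ in (A5), we obtain

$$|z_{n+1}|\le C\varepsilon,\qquad |z^T\omega(t)|\le C\varepsilon. \tag{A6}$$

Suppose $x(t)\ne0$. Choose $l\in\{0,\dots,j\}$ such that the list $y^{(l)}(t),\dots,y^{(l+N-1)}(t)$ contains a coordinate of $T^{-1}x(t)$ of largest modulus. By (A4) and (A5),

$$|\zeta_i|\le C\tau\quad(i\ge N),\qquad \Big|\sum_{i<N}\zeta_iy^{(i+l)}(t)\Big|\le C\tau.$$

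These linear forms vanish together on a subspace of dimension $N-1$. The last form has a coefficient of modulus at least $c\|x(t)\|$. Since $x$ is bounded, $\mathcal M(t)$ lies within $\rho=C\tau/\|x(t)\|$ of an $(N-1)$-dimensional affine subspace through $\theta$.

*Step 3: the tracking error.* For $N=1$, put $\vartheta^*=\theta$. For $N\ge2$, let $\vartheta^*$ be the point of $\mathcal M(t)$ nearest to $\hat\theta(t)$ in the Euclidean norm. If $x(t)\neq0$, then $\|\hat\theta(t)-\vartheta^*\|\le C\rho$, by (2.1.3) or Proposition 1 respectively.

Also, $\hat k_r(t)$ lies in the range of the last coordinate on $\mathcal M(t)$. For $N=1$ this is immediate. For $N\ge2$, $\hat\theta(t)$ is the coordinatewise projection of $\vartheta^*$ onto $\mathcal Q(t)$. The lower end of each side of this box is at most the maximum of that coordinate on $\mathcal M(t)$, and the upper end is at least its minimum. The projection therefore stays in the range.

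By (A6), $|\tilde k_r(t)|\le C\varepsilon$, and

$$|\tilde\theta^T(t)\omega(t)|\le|(\hat\theta(t)-\vartheta^*)^T\omega(t)|+C\varepsilon\le C\tau.$$

This also holds when $x(t)=0$. Between updates $x$ changes by at most $Ch\le C\varepsilon$, so the bound holds at all times after $2\tau$.

The input of (1.3) is thus bounded on $[0,2\tau]$ and is $O(\tau)$ afterwards. Hence $\|e_{ref}\|\le C\tau$. For small $\varepsilon$ this is less than one, so the maximal interval is $[0,\infty)$. ∎

The lower bounds rest on three lemmas. In them, $S$ denotes either $S_{mon}$ or $S_\kappa$.

**Lemma 1.** *Consider a trajectory with parameter $\theta$ and $d=0$. Let $z\in\mathbb R^n$, $\theta+z\in\Theta$ and $|z^Tx|\le\varepsilon$ on $[0,t_*]$. Then the same $x$ and $\hat\theta$ occur on $[0,t_*]$ for the parameter $\theta+z$ and an admissible disturbance.*

**Proof.** Take $d=z^Tx$ on $[0,t_*]$ in (2.1.1) and use uniqueness. ∎

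**Lemma 2.** *If $E+S\le\delta\le1$, then $\varepsilon\le C_1\delta$, and every trajectory with $d=0$ satisfies*

$$\Big|\int_0^t\tilde\theta^T\omega\,ds\Big|\le C_1\delta,\qquad 0\le t\le1. \tag{A7}$$

**Proof.** Integrating (1.3) gives $|\int_0^t(\tilde\theta^T\omega+p+d)\,ds|\le C\delta$ for all admissible data. For $\theta=\theta^0$ we have $\|\tilde\theta\|\le\delta$, and $\omega$ is bounded. Hence $|\int_0^t(p+d)\,ds|\le C\delta$ for every admissible $d$. Since $p$ does not depend on $\theta$ or $d$, the choices $d=0$ and $d=\varepsilon$ prove both assertions. ∎

**Lemma 3.** *Let $\lambda<0$, $\lambda x_0=A_{ref}x_0+B_{ref}r_0$, $\|x_0\|\le1$, $|r_0|\le\frac12$ and $0<\gamma\le\frac12$. Suppose $E\le\delta$, with $\delta>0$ sufficiently small. For each $\theta\in\Theta$ and $d=0$ there is an admissible $r$ such that, for all $t$,*

$$|r-e^{\lambda t}r_0|\le\gamma,\qquad \|x-e^{\lambda t}x_0\|\le C\delta,$$

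$$|z^Tx|\le C\|z\|\delta^j\quad\text{whenever } z\perp x_0,\ z\perp\mathcal K_{j-1},\ 1\le j\le n. \tag{A8}$$

*The constants may depend on $\gamma$.*

**Proof.** Let $y_e$ correspond to $e_{ref}$ in (A1), and extend it by zero to $t<0$. It is of class $C^{n-1}$, and its derivatives of orders $0,\dots,n-1$ are $O(\delta)$.

Fix a smooth function $\psi$ supported in $(1,2)$, with $\int\psi\,ds=1$ and $\int s^l\psi\,ds=0$ for $1\le l\le n$. For $0<\sigma\le1$ put

$$w(t)=\int\psi(s)\,y_e(t-\sigma s)\,ds,\qquad r=e^{\lambda t}r_0-\chi(d/dt)\,w. \tag{A9}$$

Moving one derivative onto $\psi$ in the leading term gives $|\chi(d/dt)w|\le C_2\delta/\sigma$. Take $\sigma=C_2\delta/\gamma$.

The value $r(t)$ depends only on $e_{ref}$ up to time $t-\sigma$. Thus (A9) defines $r$ successively on intervals of length $\sigma$. At each step $|r|\le1$, so the bound $\|e_{ref}\|\le\delta$ is available for the next step. The result is a fixed admissible signal.

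Since $w$ vanishes near zero, (A1) shows that $T^{-1}(x-e^{\lambda t}x_0)$ has the coordinates $(y_e-w)^{(i)}$, $0\le i<n$. Taylor's formula and the vanishing moments give

$$|(y_e-w)^{(i)}|\le C\delta\sigma^{n-1-i}\le C\delta^{n-i}.$$

This proves the bound on $x$. For $z$ as in (A8), only the indices $i\le n-j$ enter $z^Tx$, which proves (A8). ∎

In the next three proofs, a large constant $K$ is chosen first, then a large constant $L$, and then a small $\varepsilon_0$. The constants $c,C$ do not depend on $K$ or $L$. All constructed parameters are close to $\theta^0$ and hence belong to $\Theta$.

**Proof of Theorem 1.** Only part 1 remains. Put $\delta=(\varepsilon/L)^{1/n}$ and suppose $E+S_{mon}\le\delta$.

By controllability, no coordinate of $(\lambda I-A_{ref})^{-1}B_{ref}$ vanishes identically in $\lambda$. Choose $\lambda<0$ at which all coordinates are finite and nonzero. Put $x_0=r_0(\lambda I-A_{ref})^{-1}B_{ref}$, with $r_0\in(0,\frac12]$ such that $\|x_0\|\le1$. Choose $z\ne0$ orthogonal to $x_0$ and $\mathcal K_{n-2}$, and scale it so that $z_i=1$ for some $i$. Put

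$$R=K\delta,\qquad \theta=\theta^0+R\,\mathbf e_i,\qquad \theta'=\theta-Rz. \tag{A10}$$

Apply Lemma 3 to $\theta$ with $\gamma=\frac12$ and $j=n-1$. It gives $|Rz^Tx|\le CK\delta^n\le\varepsilon$. By Lemma 1, the same trajectory occurs for $\theta'$.

The $i$th coordinate of $\theta^0$ is correct for $\theta'$, and all its other coordinates are correct for $\theta$. Since $S_{mon}\le\delta$, it follows that $\|\hat\theta(t)-\theta^0\|\le\delta$. For the plant $\theta$ this gives

$$\tilde\theta^T\omega=-K\delta\,e^{\lambda t}x_{0i}+O(\delta).$$

The integral over $[0,1]$ has modulus at least $(cK-C)\delta$. This contradicts (A7) for large $K$. ∎

**Proof of Theorem 2.** Only part 1 remains. For $N=n$ it follows from Lemma 2.

Let $N<n$ and put $m=N+1\ge3$, $j=n-N$. Then $\kappa<2-2/m$, so

$$\eta:=1-\frac{(\kappa-1)m}{m-2}\in(0,1].$$

Put $\delta=(\varepsilon/L)^{1/(j+1)}$ and suppose $E+S_\kappa\le\delta$. For the model (2.2.2), the vector $x_0=\mathbf e_1+\dots+\mathbf e_m$ satisfies $A_{ref}x_0=-x_0$, and $\mathcal K_{j-1}$ is spanned by the $\mathbf e_i$ with $i>m$. Put $R=K\delta$, $R'=Rm/(m-2)$ and

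$$\theta=\theta^0+Rx_0,\qquad \theta^{(i)}=\theta^0+R'(x_0-2\mathbf e_i),\qquad i=1,\dots,m.$$

Each difference $\theta^{(i)}-\theta$ is supported on the first $m$ coordinates and has zero sum. It is therefore orthogonal to $x_0$ and $\mathcal K_{j-1}$.

Apply Lemma 3 to $\theta$ with $\lambda=-1$, $r_0=0$ and $\gamma=\eta/8$. Since $CK\delta^{j+1}\le\varepsilon$, Lemma 1 shows that the same trajectory occurs for every $\theta^{(i)}$. The bound $S_\kappa\le\delta$, applied to $\theta^{(i)}$, gives $\hat\theta_i\le\theta^0_i+(\kappa-1)R'+\delta$. For the plant $\theta$ we thus have

$$\tilde\theta_i\le\delta-\eta R\quad(i\le m),\qquad \|\tilde\theta\|\le2R+\delta.$$

On $[0,1]$ we have $me^{-t}\ge1$. Hence, for $K\ge1/\eta$ and small $\delta$,

$$\tilde\theta^T\omega\le me^{-t}(\delta-\eta R)+(2R+\delta)(\gamma+C\delta)\le(2-\eta K/2)\,\delta.$$

This contradicts (A7) for large $K$. ∎

**Proof of Theorem 3.** Lemmas 1 and 2 remain valid, since their proofs do not change $r$. In part 1 put $j=n-1$. In both parts put $\delta=(\varepsilon/L)^{1/j}$ and $t_*=K\delta$, take $d=0$, and suppose $E+S\le\delta$. Let

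$$V=\operatorname{span}\{A_{ref}^lx_0:0\le l<j\}+\mathcal K_{j-1}.$$

If $z\perp V$, then for $l\le j-1$ the $l$th derivative of $z^Tx$ equals $z^TA_{ref}^l(x-x_0)$. Moreover $\|x(t)-x_0\|\le C(t+\delta)$. Integrating $j-1$ times gives

$$|z^Tx(t)|\le C\|z\|(K\delta)^j,\qquad 0\le t\le t_*.$$

For large $L$, Lemma 1 therefore applies on $[0,t_*]$ to all the parameter differences below. This time $R>0$ is a small constant, fixed before $K$.

*Part 1.* Take $x_0$ and $z$ from the proof of Theorem 1, and define $\theta,\theta'$ as in (A10) with the present $R$. Since $A_{ref}^lx_0\in\mathbb Rx_0+\mathcal K_l$, we have $z\perp V$. As before, $\|\hat\theta-\theta^0\|\le\delta$ on $[0,t_*]$, so $\tilde\theta^T\omega=-Rx_{0i}+O(K\delta)$ there. For small $\delta$, the integral over $[0,t_*]$ has modulus at least $R|x_{0i}|K\delta/2$. This contradicts (A7) for large $K$.

*Part 2.* Take $x_0=\mathbf 1$ and put $s_i=\max\{f_i:f\in V,\ \|f\|_1\le1\}$. By Auerbach's lemma, $(V,\|\cdot\|_1)$ has a basis of unit vectors $f^l$ in which every vector of the unit ball has coefficients of modulus at most one. Hence $s_i\le\sum_l|f^l_i|$, which gives the standard bound

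$$\sum_is_i\le\dim V\le2j-1.$$

By the Hahn–Banach theorem, there are vectors $g^i$ with $\|g^i\|=s_i$ and $\mathbf e_i-g^i\perp V$. Put

$$\theta=\theta^0+R\mathbf 1,\qquad \theta^{(i)}=\theta-2R(\mathbf e_i-g^i),\qquad i=1,\dots,n.$$

Then $\|\theta^{(i)}-\theta^0\|\le R(1+2s_i)$ and $\theta^{(i)}_i-\theta_i\le-2R(1-s_i)$. By Lemma 1 and $S_\kappa\le\delta$, the plant $\theta$ satisfies on $[0,t_*]$

$$\tilde\theta_i\le R(\kappa-2+6s_i)+\delta\quad(i\le n),\qquad \|\tilde\theta\|\le2R+\delta.$$

Consequently,

$$\tilde\theta^T\omega\le R\,[-(2-\kappa)n+6(2j-1)+2]+O(K\delta)\le-4R+O(K\delta).$$

For small $\delta$, the integral over $[0,t_*]$ is at most $-3RK\delta$. This contradicts (A7) for large $K$. ∎

**Proof of Proposition 3.** *Part 1.* The vectors $(\cos l\alpha_i)_{i\le n}$, $0\le l<j$, form an orthogonal basis of $\mathcal K_j$, and their squared Euclidean norms are at least $n/2$. The entries of the orthogonal projector $P$ onto $\mathcal K_j$ therefore have modulus at most $2j/n$. Put $z^i=(2\mu/n)(I-P)\mathbf e_i$. Then

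$$\|k_x+z^i\|\le\frac\mu n\Big(1+\frac{4j}n\Big)\le\frac{2\mu}n,\qquad z^i_i\ge\frac\mu n\Big(2-\frac{4j}n\Big),\qquad \|z^i\|_1\le2\mu.$$

Let $G=A_{ref}+2I$ and $f_l=(z^i)^TG^lx$. For $l<j$ we have $\dot f_l=-2f_l+f_{l+1}$ and $f_l(0)=0$. Since $\|G\|\le1$,

$$\sup_t|(z^i)^Tx|\le2^{-j}\cdot2\mu\,\sup_t\|x\|.$$

Suppose $\sup_t\|x\|\le2^j\varepsilon/(2\mu)$. Then Lemma 1 applies to every $z^i$ for all time, and $S_\kappa=0$ gives

$$\tilde k_{x,i}\ge z^i_i-\kappa\|k_x+z^i\|\ge\frac\mu n\Big(2-\kappa-\frac{12j}n\Big)\ge\frac5n.$$

The closed loop is $\dot x=A_{ref}x+\mathbf 1(\tilde k_x^Tx+p)$. While $\xi=\min_ix_i$ is positive, it satisfies $\dot\xi\ge-3\xi+5\xi-1$ almost everywhere. Since $\xi(0)=1$, it tends to infinity, which is a contradiction.

*Part 2.* At each positive multiple of $h$, choose a vector $\hat k_x$ of least maximum norm among those consistent with (2.1.1), $k_r=1$ and $|d|\le\varepsilon$. Then $\|\hat k_x\|\le\|k_x\|$, so $S_2=0$.

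By continuity of $x$, we have $|\tilde k_x^Tx|\le2\varepsilon$ at every update. While $\|e_{ref}\|\le4\varepsilon$, the state is Lipschitz with a constant independent of $h$. Hence $\tilde k_x^Tx$ is bounded on $[0,h]$ and has modulus at most $2\varepsilon+Ch$ afterwards. All diagonal entries of $A_{ref}$ are at most $-1$, so $\|e_{ref}\|\le3\varepsilon+Ch$. For small $h$ this is less than $4\varepsilon$, and the bound holds for all time. ∎
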